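# Fitting the Noise Can Help: The Data-Fitting Term in Two-Phase Salt-and-Pepper Denoising with Power Potentials

Claude

*Autonomous unpublished manuscript*

**Summary.** In the two-phase method for removing salt-and-pepper noise, the data-fitting term involves only corrupted pixels, and it is commonly deleted. We show that for the potentials $|t|^r$, $1<r<2$, the deletion has a price. We consider $n$-by-$n$ images, where $n\to\infty$ through powers of two, with salt and pepper equally likely and detected exactly. Without the data-fitting term, every Riemann integrable scene is recovered if and only if the expected number of clean pixels is of larger order than $n^{2-r}$. With the term and a suitable weight, the threshold drops to $(n/\sqrt{\log n})^{2-r}$, and no weight fixed in advance does better. Between the two thresholds, the original functional recovers the scene while the simplified one returns an asymptotically flat image. For $C^2$ potentials with positive second derivative, the threshold cannot be lowered in this way. The proof also gives the exact order of the height of the solution of the planar lattice $r$-Laplace equation with Gaussian white noise and free boundary.

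## 1 Introduction

Salt-and-pepper noise replaces each pixel, independently and with probability $p$, by one of the two extreme gray levels. The two-phase method of Chan, Ho and Nikolova [8] first locates the corrupted pixels. It then restores them by minimizing the sum of an $\ell^1$ data-fitting term and an edge-preserving regularization term.

The data-fitting term is non-smooth, and the values that it fits carry no information about the image. Its deletion was proposed in [7], and is the starting point of the conjugate gradient method of Cai, Chan and Morini [5]; see also [4]. The experiments in [5], made with a smooth potential, show no loss of quality, and an extension to the potentials $|t|^{1+\epsilon}$ is suggested there.

In this paper we ask whether the deleted term can ever be *needed*. Is there a noise level at which the image is recovered with it and lost without it? Asymptotically in the image size, the answer is no for the potentials treated in [5], and yes for $|t|^r$ with $1<r<2$. We determine the exact order of the gain.

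Without the data-fitting term, the problem is a $p$-Laplacian interpolation from random labels. It is well known that such interpolants become constant when the labels are too few; see [6] for geometric graphs. With the term, the minimizer is the ground state of a surface in a random field. Dario, Harel and Peled [11] proved that planar random-field surfaces have height fluctuations of order $n$ when the second derivative of the potential lies between two positive constants. For $|t|^r$ we find a logarithmic correction.

The closest work for power potentials is by Armegioiu, Goldman, Grotto and Trevisan [3], in connection with the matching problem of [2]. They show that the energy of the isotropic $r$-Laplace equation on the torus, with white noise cut off at frequency $n$, is asymptotic to a constant times $(\log n)^{r/(2r-2)}$. The idea that small-scale noise renormalizes the potential appears there, and related multiscale problems are studied in [10, 14]. Our question is decided by energy differences that are smaller than the leading term by a factor $\log n$, so these asymptotics do not settle it. We obtain the required precision by comparing a lattice with its refinement.

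Section 2 reviews the method and Section 3 states the results. Section 4 studies the problem without clean pixels, Section 5 proves the recovery theorems, and Section 6 concludes.

## 2 Review of Two Phase Methods

Let $\mathcal A=\{1,\dots,n\}^2$, where $n\ge2$ is always a power of two, and let the dynamic range be $[-1,1]$. A *scene* is a Riemann integrable function $f:[0,1]^2\to(-1,1)$, so it may have edges. The original image is $x_i=f(i/n)$.

Each pixel belongs to the set $\mathcal P$ of clean pixels independently with probability $q=q_n=1-p$, and $\mathcal N=\mathcal A\setminus\mathcal P$. Let $\xi_i$, $i\in\mathcal A$, be independent uniform signs, independent of $\mathcal P$. The observed image is $y=x$ on $\mathcal P$ and $y=\xi$ on $\mathcal N$.

### The First Phase

Since $|x_i|<1$, we have $\mathcal N=\{i:|y_i|=1\}$. We assume that the first phase returns this set.

### The Second Phase

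For an edge $e$ joining two closest neighbors, let $\nabla u(e)$ be the forward difference of $u$. The restored image minimizes
$$F_\beta(u)=\frac1\beta\sum_{i\in\mathcal N}|u_i-y_i|+\sum_e\varphi(\nabla u(e)),\qquad u=y\text{ on }\mathcal P.\tag{1}$$
Up to normalization, $0<\beta<\infty$ gives the functional of [8], and $\beta=\infty$ gives that of [5].

Truncation to $[-1,1]$ does not increase $F_\beta$. We call $u$ *admissible* if $|u|\le1$ and $u=x$ on $\mathcal P$. For such $u$ we have $|u_i-\xi_i|=1-\xi_iu_i$. Hence the restored image is the admissible minimizer of
$$H(u)=\sum_e\varphi(\nabla u(e))-\epsilon\langle\xi,u\rangle,\qquad\epsilon=1/\beta.\tag{2}$$
It is unique if $\mathcal P\neq\emptyset$. Otherwise we select a minimizer by any fixed rule.

Norms and inner products are unnormalized sums, and $\bar u$ denotes the mean of $u$. Given $(q_n)$, a deterministic sequence $\beta=\beta_n\in(0,\infty]$ is *consistent* if $n^{-2}E\|u-x\|_1\to0$ for every scene. Equivalently, the PSNR tends to infinity in probability for every scene.

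## 3 Our Results

Except in Theorem 2, we take $\varphi(t)=|t|^r/r$ with $1<r<2$. Put
$$s=\frac r{r-1}>2,\qquad T=\log n,\qquad\Lambda=\Lambda_n=T^{s/2-1},$$
$$\beta^*=(n\Lambda)^{r-1}=n^{r-1}T^{1-r/2},\qquad q^*=\frac1{n\beta^*}=n^{-r}T^{r/2-1}.\tag{3}$$

**Theorem 1.** *In the model of Section 2, the following hold.*

*(i) A consistent sequence $\beta$ exists if and only if $q/q^*\to\infty$.*

*(ii) Suppose that $\beta/\beta^*\to\infty$. Then $\beta$ is consistent if and only if*
$$\frac{q}{\min\{n^{-r},\ (\beta/\beta^*)^{s-2}q^*\}}\to\infty.\tag{4}$$
*In particular, $\beta=\infty$ is consistent if and only if $qn^r\to\infty$.*

*(iii) If $\beta=\infty$ and $qn^r\to0$, then $n^{-2}E\|u-\bar u\|_1\to0$ for every scene.*

For example, let $r=3/2$ and $q=n^{-3/2}T^{-1/8}$. The weight $\beta=n^{1/2}T^{5/16}$ recovers every scene, whereas deleting the data-fitting term gives an asymptotically flat image.

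**Theorem 2.** *Let $\varphi$ be even and $C^2$ with $\varphi''>0$. If some sequence $\beta$ is consistent, then so is $\beta=\infty$. This happens exactly when $qn^2/\log n\to\infty$.*

Theorem 2 and the case $\beta=\infty$ of Theorem 1 rest on familiar capacity arguments. The main point is the gain for finite $\beta$. Informally, the power potential is infinitely stiff at $0$. The noise creates a fine texture of small amplitude, which moves most differences $\nabla u(e)$ away from $0$. Fewer clean pixels are then needed to bend the surface into the shape of the scene.

To make this precise, define for $\eta\in\mathbb R^{\mathcal A}$
$$W(\eta)=\max\Big\{\langle\eta,v\rangle-\sum_e\varphi(\nabla v(e)):\ \bar v=0\Big\},\tag{5}$$
and let $z(\eta)$ be the maximizer. The energy needed to deform $z=z(\eta)$ into $z+g$ is
$$\mathcal B(z;g)=\sum_e\big[\varphi(\nabla z+\nabla g)-\varphi(\nabla z)-\varphi'(\nabla z)\nabla g\big].$$
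Let $\gamma$ have independent standard Gaussian entries, and write $\operatorname{osc}=\max-\min$. Constants $c,C>0$ depend only on the potential unless indicated otherwise, and $\asymp$ means equality up to such constants.

**Theorem 3.** $E\operatorname{osc}z(\gamma)\asymp n\Lambda$.

**Theorem 4.** *Let $f_0:[0,1]^2\to\mathbb R$ be Lipschitz and $\delta>0$. For all large $n$ there is $g=g(\gamma)\in\mathbb R^{\mathcal A}$, with values in the range of $f_0$, such that*
$$n^{-2}E\|g-f_0(\cdot/n)\|_1\le\delta,\qquad E\,\mathcal B(z(\gamma);n\Lambda g)\le C_{f_0,\delta}\,n^2\Lambda.$$

Without noise, a nonconstant deformation of this amplitude would cost order $n^2\Lambda^r$. The ratio $\Lambda^{r-1}=T^{1-r/2}$ is the gain in Theorem 1.

## 4 The Problem without Clean Pixels

### Basic Estimates

Let $j(a,t)=(|a|+|t|)^{r-2}t^2$, with $j(0,0)=0$, and let $J(v;g)=\sum_ej(\nabla v,\nabla g)$. We use the following elementary properties of shifted powers, cf. [12]. The function $j(a,\cdot)$ is even and convex, $j(a,t)\le|t|^r$, and $j(a,\lambda t)\le\max(1,\lambda^2)j(a,t)$. With $d=\varphi'(a+t)-\varphi'(a)$,
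$$j(a,t)\asymp\varphi(a+t)-\varphi(a)-\varphi'(a)t\asymp td\asymp(|\varphi'(a)|+|\varphi'(a+t)|)^{s-2}d^2.\tag{6}$$
In particular, $J\asymp\mathcal B$. Moreover, for every $\kappa>0$,
$$j(a,t)+j(a,b+t)\le C\big(j(a,b)+j(a+b,t)\big),\tag{7}$$
$$|\rho t|\le\kappa j(a,t)+C_\kappa\big(|a|^{2-r}\rho^2+|\rho|^s\big).\tag{8}$$
For (7), note that $j(a,t)\le Cj(a+b,t)$ unless $|a+b|>2(|a|+|t|)$, in which case $|t|\le|b|$ and $j(a,t)\le j(a,b)$. Convexity then bounds $j(a,b+t)$. For (8), apply Young's inequality separately for $|t|\le|a|$ and $|t|>|a|$.

Put $\Omega(v)=n^{4/s}\|\nabla v\|_r^{2-r}$. The discrete Sobolev–Poincaré inequality and Hölder's inequality give
$$c\|g-\bar g\|_2\le\|\nabla g\|_1\le Cn^{2/s}\|\nabla g\|_r\le C\big[J(v;g)\big(\Omega(v)+\Omega(v+g)\big)\big]^{1/2}.\tag{9}$$

The *flux* $\sigma=\varphi'(\nabla z(\eta))$ satisfies $\nabla^*\sigma=\eta-\bar\eta$, where $\nabla^*$ is the adjoint of $\nabla$. Also $|\nabla z|=|\sigma|^{s-1}$ and $|\nabla z|^{2-r}=|\sigma|^{s-2}$.

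**Lemma 1.** *Let $z=z(\eta)$ and $g=z(\eta')-z$. Then $J(z;g)\asymp\langle\eta'-\eta,g\rangle$. If $\eta'-\eta=\nabla^*\rho$, then*
$$J(z;g)\le C\sum_e\big(|\sigma|^{s-2}\rho^2+|\rho|^s\big).\tag{10}$$
*These statements hold on every finite connected graph. On $\mathcal A$, with $\Omega=\Omega(z)+\Omega(z+g)$,*
$$n^{2/s}\|\nabla g\|_r\le C\Omega\|\eta'-\eta\|_2,\qquad J(z;g)\le C\Omega\|\eta'-\eta\|_2^2.\tag{11}$$

*Proof.* We have $\langle\eta'-\eta,g\rangle=\langle\sigma'-\sigma,\nabla g\rangle$, so (6) gives the first claim. Applying (8) to $\langle\rho,\nabla g\rangle$ gives (10). Combining $J\le C\|\eta'-\eta\|_2\|g\|_2$ with (9) gives (11). □

Write $[X]_k=(E|X|^k)^{1/k}$ and $\rho[\eta]=\nabla(\nabla^*\nabla)^{-1}(\eta-\bar\eta)$. Extend functions from $\mathcal A$ to the torus of side $2n$ by even reflection. For $\eta=\gamma$ or $\xi$,
$$\big[\rho[\eta](e)\big]_k\le C_k\sqrt T,\qquad\big[\rho[\eta](e+h)-\rho[\eta](e)\big]_k\le C_k\sqrt{\log(2+|h|)}.\tag{12}$$
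Indeed, in the cosine basis the two variances are at most $C\sum|l|^{-2}$ and $C\sum|l|^{-2}\min(1,|l||h|/n)^2$, where $0\ne l\in\{0,\dots,n-1\}^2$. Khintchine's inequality gives the other moments. The first bound also holds on rectangles with side ratio two.

We also use the Gaussian Poincaré inequality [15]: for locally Lipschitz $\Phi$ and $k\ge1$,
$$[\Phi(\gamma)-E\Phi(\gamma)]_k\le C_k\big[\|\operatorname{grad}\Phi(\gamma)\|_2\big]_k.\tag{13}$$

**Lemma 2.** *Let $\eta=\xi$, or $\eta=\gamma+\psi$ with $\psi$ deterministic and $\|\psi\|_2\le\sqrt T$. Then*
$$\big[\|\sigma\|_s\big]_k\le C_kn^{2/s}\sqrt T,\qquad[\Omega(z)]_k\le C_kn^2\Lambda.\tag{14}$$
*In the Gaussian case, for every deterministic $\phi$,*
$$[\langle\phi,z-Ez\rangle]_k\le C_kn^2\Lambda\|\phi\|_2.\tag{15}$$

*Proof.* Testing the equation with $z$ and using (9) gives $\|\sigma\|_s\le\|\rho[\gamma]\|_s+Cn^{2/s}\|\psi\|_2$, and likewise for $\xi$. Thus (12) implies (14). By (9) and (11), the map $\eta\mapsto\langle\phi,z(\eta)\rangle$ is locally Lipschitz with gradient at most $C\Omega(z)\|\phi\|_2$. Now apply (13). □

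Until the last subsection of Section 4, $z=z(\gamma)$. Note that $Ez=0$ by symmetry.

### The Energy Gained by Refining the Lattice

We first show that both components of the flux are often large at the same place. Call a unit lattice square *$c$-good* if its four fluxes have modulus at least $c\sqrt T$ and parallel fluxes have the same sign.

**Lemma 3.** *There is $c>0$ such that, for large $n$, the expected number of $c$-good squares is at least $cn^2$.*

*Proof.* Let $X_i$ and $Y_i$ be the fluxes on the horizontal and vertical edges starting at $i$, divided by $\sqrt T$. Absent edges have flux zero. Let $\mathbf E$ and $\mathbf P$ include a uniform choice of $i\in\mathcal A$. By (14), $\mathbf E(|X|^s+|Y|^s)\le C$.

On the torus, compare $z$ with its translate by $h$, where $|h|\le2n$. By (6), (10), (12) and (14),
$$\mathbf E\,(|Y_i|+|Y_{i+h}|)^{s-2}(Y_i-Y_{i+h})^2\le C\log(2+|h|)/T.\tag{16}$$
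The same holds for $X$.

Fix $0<\theta\le1\le\lambda$. Divide $\mathcal A$ into blocks $B$ of side $m$, the largest power of two not exceeding $n^\theta$. Let $\mathcal L=\lambda^{-1}\nabla_1^*\nabla_1+\lambda\nabla_2^*\nabla_2$ act on the interior pixels of $B$ with zero boundary values. Put
$$\zeta_B=\mathcal L^{-1}\gamma,\qquad(U,V)=T^{-1/2}\sum_B(\nabla_1\zeta_B,\nabla_2\zeta_B).$$
In the sine basis the eigenvalues of $\mathcal L$ are comparable to $(a^2/\lambda+\lambda b^2)/m^2$, $1\le a,b\le m-2$. Hence, once $n$ is large in terms of $\lambda$ and $\theta$,
$$\operatorname{tr}\mathcal L^{-1}\asymp m^2\theta T,\qquad EU_i^2\le C\lambda\theta,\qquad EV_i^2\le C\theta/\lambda,$$
with constants independent of $\lambda$ and $\theta$.

Also $\operatorname{Var}\langle\gamma,\zeta_B\rangle=2\operatorname{tr}\mathcal L^{-2}\le C_\lambda m^4$ and $E|\langle\bar\gamma,\zeta_B\rangle|\le C_\lambda m^3/n$. Since $\langle\sigma,\nabla\zeta_B\rangle=\langle\gamma-\bar\gamma,\zeta_B\rangle$, every random union $G$ of blocks satisfies
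$$\mathbf E\,1_G(XU+YV)\ge c\theta\,\mathbf P(G)-C_\lambda/T.\tag{17}$$

First take $\theta=\lambda=1$ and $G=\mathcal A$. By symmetry of the axes, $\mathbf EY^2\ge c$. Since $\mathbf E|Y|^s\le C$, there is $c_0>0$ with $\mathbf P(|Y|\ge2c_0)\ge c_0$.

For general $\theta,\lambda$, let $Y'$ be, on each block, the value of $Y$ at one uniformly chosen pixel of that block. Take $G=\{|Y'|\ge2c_0\}$. Then $\mathbf P(G)\ge c_0$, and (16) gives $\mathbf E1_G(Y-Y')^2\le C\theta$. Since $V$ sums to zero on each block,
$$|\mathbf E1_GYV|=|\mathbf E1_G(Y-Y')V|\le C\theta/\sqrt\lambda.$$
Fix $\lambda$ large. Then (17) yields $\mathbf E1_G|XU|\ge c_1\theta$ for large $n$, with $c_1$ independent of $\theta$.

The set $G'=G\cap\{|Y|<c_0\}$ has $\mathbf P(G')\le C\theta$. Choose $k$ with $1/s+1/k<1/2$. Since each $U_i$ is Gaussian, Hölder's inequality gives
$$\mathbf E1_{G'}|XU|\le C\theta^{3/2-1/s-1/k}\le c_1\theta/2$$
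for a fixed small $\theta$. Thus $\mathbf E1_{\{|Y|\ge c_0\}}|XU|\ge c$. As $\mathbf E|U|$ and $\mathbf E|XU|^2$ are bounded, we get $\mathbf P(|X|\ge c,\ |Y|\ge c)\ge c$ for some $c>0$. Finally, (16) with $|h|=1$ shows that neighboring values of $X$, and of $Y$, differ by $o(1)$ in probability. □

Let $w_n=n^{-2}EW(\gamma)$.

**Lemma 4.** *For all large $n$ and all $K=2,4,8,\dots$, we have $w_{Kn}\ge w_n+(c\log K-C)\Lambda_n$.*

*Proof.* Let $\gamma'$ be standard Gaussian on the square of side $Kn$. Divide this square into blocks of side $K$, indexed by $\mathcal A$. Let $\gamma_i$ be $K^{-1}$ times the sum of $\gamma'$ over block $i$, and let $z=z(\gamma)$.

Extend $Kz$ to the fine lattice as a constant on each block. Average it in each direction with the $K+1$ centered weights $\frac1{2K},\frac1K,\dots,\frac1K,\frac1{2K}$, reflecting evenly at the boundary. Call the result $v$. Each $\nabla v(e)$ is a combination of differences of $z$ with nonnegative weights of sum at most one, and each coarse edge receives total weight $K^2$. Hence
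$$\sum\varphi(\nabla v)\le K^2\sum\varphi(\nabla z).$$

The block means of $v$ form the vector $KSz$, where the matrix $S$ is symmetric, stochastic and supported on $\|i-i'\|_\infty\le1$. Thus $\bar v=0$, $E\langle\gamma',v\rangle=K^2E\langle\gamma,Sz\rangle$, and
$$\langle\gamma,z-Sz\rangle=\tfrac12\sum_{i,i'}S_{ii'}(\gamma_i-\gamma_{i'})(z_i-z_{i'}).$$
Let $\tilde\gamma$ be obtained by exchanging $\gamma_i$ and $\gamma_{i'}$. Then
$$2E(\gamma_i-\gamma_{i'})(z_i-z_{i'})=E\langle\gamma-\tilde\gamma,z-z(\tilde\gamma)\rangle.$$
Here $\tilde\gamma-\gamma=\nabla^*\rho$, where $\rho$ is supported on a path of at most two edges and has modulus $|\gamma_i-\gamma_{i'}|$ there. Lemma 1, (14) and Hölder's inequality give $E\langle\gamma,z-Sz\rangle\le Cn^2\Lambda$. So $v$ achieves an expected value of at least $(Kn)^2(w_n-C\Lambda)$ in (5). This settles $K=2$.

For $K\ge4$ we improve $v$ using $\gamma''=\gamma'-E[\gamma'|\gamma]$, which is independent of $\gamma$. Each coarse unit square corresponds to a $K$-by-$K$ cell made of four quarter blocks, and these cells are disjoint. Inside a cell, $\nabla v(e)$ is a convex combination of the two parallel coarse differences. If the square is good, then $|\nabla v|^{r-2}\le C/\Lambda$ in its cell.

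On each good cell add $\zeta=\kappa\Lambda\Delta^{-1}\gamma''$, where $\Delta$ is the Dirichlet Laplacian on the interior of the cell. By (6), the conditional expected gain given $\gamma$ is at least
$$(\kappa-C\kappa^2)\Lambda\,E\langle\gamma'',\Delta^{-1}\gamma''\rangle.$$
On the cell, the covariance of $\gamma''$ differs from the identity by a matrix of rank at most four and norm at most one. Therefore
$$E\langle\gamma'',\Delta^{-1}\gamma''\rangle\ge\operatorname{tr}\Delta^{-1}-4\|\Delta^{-1}\|\ge K^2(c\log K-C).$$
Fix $\kappa$ small and use Lemma 3. □

Consider a partition of $\mathcal A$ into squares $Q$ whose sides are powers of two and at least $n/K$. Let $\Pi$ replace a function by its means on these squares. Let $W_Q$, $z^Q$, $\sigma^Q$ and $J_Q$ refer to problem (5) on $Q$ with noise $\gamma|_Q$. Set
$$\Gamma=\sum_QW_Q-W(\gamma)+\langle\Pi\gamma,z\rangle.$$

**Lemma 5.** *For fixed $K$ and large $n$,*
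$$\sum_QJ_Q(z^Q;z-z^Q)\le C\Gamma,\qquad E\Gamma\le C_Kn^2\Lambda.\tag{18}$$
*There is a constant $K_0$ such that, for large $n$, the partition into $K_0^2$ equal squares satisfies*
$$E\langle\Pi\gamma,z\rangle\ge cn^2\Lambda.\tag{19}$$

*Proof.* Discarding the edges between different squares gives $\Gamma\ge\sum_Q\mathcal B_Q(z^Q;z-z^Q)\ge0$. By Lemma 4, $\sum_QEW_Q\le EW+Cn^2\Lambda$. Expanding in an orthonormal basis of the range of $\Pi$ and using (15), we get $[\langle\Pi\gamma,z\rangle]_4\le C_Kn^2\Lambda$. This proves (18).

For equal squares, $E\Gamma\ge0$ says that $E\langle\Pi\gamma,z\rangle\ge n^2(w_n-w_{n/K})$. Lemma 4 now gives (19). □

### The Height

*Proof of Theorem 3.* Let $O_n=\operatorname{osc}z$ and $\kappa_n=\max_{2\le n'\le n}[O_{n'}]_4/(n'\Lambda_{n'})$. This is finite by (14). Let $n$ be large, and divide $\mathcal A$ into blocks of side $R=n/K$, where $K=256$.

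Fix a block $B$, and let $B_l$ be the set of pixels of $\mathcal A$ within $\ell^\infty$ distance $l$ of $B$. Choose a square $Q\supset B_R$ made of $4\times4$ blocks. Apply Lemma 5 to the partition consisting of $Q$ and the remaining blocks. Put
$$g=z-z^Q,\qquad b=\bar\gamma_Q-\bar\gamma,\qquad\Omega=n^{4/s}(\|\nabla z\|_r+\|\nabla z^Q\|_r)^{2-r}.$$
The contours $B_l\setminus B_{l-1}$, $1\le l\le R$, are connected and disjoint. By (9) and (18), on one of them the oscillation of $g$ is at most $Cn^{-1}(\Omega\Gamma)^{1/2}$. On the enclosed set $B_{l-1}$ we have $\nabla^*(\sigma-\sigma^Q)=b$.

We use Stampacchia's truncation argument [16]. Let $t_0$ be the maximum of $g$ on this contour. For $t\ge t_0$ put
$$g_t=(g-t)_+1_{B_{l-1}},\qquad\Phi(t)=\|g_t\|_1,\qquad\mu(t)=|\operatorname{supp}g_t|,$$
so that $\Phi'=-\mu$ almost everywhere. Where it is nonzero, $\nabla g_t$ has the sign of $\nabla g$ and no larger modulus. Testing the equation with $g_t$ and using (6) and Hölder's inequality therefore gives
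$$n^{4/s}\|\nabla g_t\|_r^2\le C\Omega|b|\Phi.$$
Since $g_t$ vanishes on at least half of $\mathcal A$, the Sobolev inequality gives $\Phi\le C\mu^{1/2+1/s}\|\nabla g_t\|_r$. Consequently
$$\Phi\le Cn^{-4/s}\Omega|b|\,(-\Phi')^{1+2/s}.$$
Integrating, and using $\mu(t_0)\le n^2$, shows that $\Phi(t)=0$ for $t\ge t_0+C\Omega|b|$. The same applies to $-g$. Hence
$$\max_B|z|\le|\bar z_B|+Cn^{-1}(\Omega\Gamma)^{1/2}+C\Omega|b|+\operatorname{osc}z^Q.\tag{20}$$

The gradients of $W$ and $W_Q$ with respect to $\gamma$ are $z$ and $z^Q$. Thus (13), (18) and the bound on $[\langle\Pi\gamma,z\rangle]_4$ give $[\Gamma]_4\le C(1+\kappa_n)n^2\Lambda$. Lemma 2 gives $[\bar z_B]_4+[\Omega b]_4\le Cn\Lambda$.

Take the maximum of (20) over the $K^2$ blocks. This multiplies the bounds on $[\cdot]_4$ by at most $K^{1/2}$, so
$$\frac{[O_n]_4}{n\Lambda}\le C(1+\kappa_n)^{1/2}+2K^{1/2}\,\frac4K\,\kappa_n=C(1+\kappa_n)^{1/2}+\frac{\kappa_n}2.$$
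It follows that $\kappa_n$ is bounded.

Conversely, (19) and the Cauchy–Schwarz inequality give $cn^2\Lambda\le K_0n[O_n]_2$. Together with the fourth moment bound, this gives $EO_n\ge cn\Lambda$. □

### Cheap Deformations

*Proof of Theorem 4.* Let $K$ be a large power of two, $L=Kn$ and $t=K^8$. Throughout, $n$ is large in terms of $K$.

*Step 1: one cheap shape.* In this step we work on the square of side $L$, and $\Lambda=\Lambda_L$. Expand (19) in an orthonormal basis. We find a deterministic unit vector $\psi$, of mean zero and constant on the $K_0^2$ squares, such that $a=\langle\psi,\gamma\rangle$ satisfies $E\,a\langle\psi,z\rangle\ge cL^2\Lambda$.

The reflection $\gamma\mapsto\gamma-2a\psi$ preserves the law of $\gamma$. By (11) and (14), $g_0=a\big(z-z(\gamma-2a\psi)\big)$ therefore satisfies
$$E\langle\psi,g_0\rangle\ge cL^2\Lambda,\qquad EJ(z;g_0)\le CL^2\Lambda.$$
The function $g_1=z(\gamma+t\psi)-z$ maximizes $t\langle\psi,\cdot\rangle-\mathcal B(z;\cdot)$. Comparison with $c'tg_0$, for a small constant $c'$, gives $E\langle\psi,g_1\rangle\ge ctL^2\Lambda$. Put $\hat g=g_1/(t\Lambda)$ and $F=E\hat g$. By (11) and (14),
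$$\langle\psi,F\rangle\ge cL^2,\qquad E\|\nabla\hat g\|_r\le CL^{2/r},\qquad EJ(z;g_1)\le Ct^2L^2\Lambda.\tag{21}$$

Next divide the square into $N^2$ blocks, where $N=K^4$. Use the Poincaré inequality within blocks, and (15) for the block sums of $z(\gamma+t\psi)$ and $z$. This gives
$$E\|\hat g-F\|_1\le CL^3(1/N+N/t)\le Cn^3/K.\tag{22}$$

*Step 2: averaging its translates.* By (21), the means of $F$ on two adjacent squares of side $L/K_0$ differ by at least $cL$. Sliding one square onto the other in unit steps, we find a square $S$ of that side on which the mean $P\in\mathbb R^2$ of $\nabla F$ satisfies $|P|\ge c$.

Let $\tau$ be uniform among the translations with $\mathcal A+\tau\subset S$. For $i\in\mathcal A$, the points $i+\tau$ fill all but a fraction $C/K$ of $S$. By (21) and Hölder's inequality, $|E_\tau\nabla F(i+\tau)-P|\le CK^{-1/s}$.

Round the coordinates of $\tau$ down to multiples of $n/K^3$. This changes $F(\cdot+\tau)$ in $\ell^1(\mathcal A)$ by at most $CnK^{-3}\|\nabla F\|_1\le Cn^3/K$. Hence, for the rounded $\tau$ and some constant $b$,
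$$\sum_{i\in\mathcal A}|E_\tau F(i+\tau)-P\cdot i-b|\le CK^{-1/s}n^3.\tag{23}$$

*Step 3: return to $\mathcal A$.* Now let $\gamma$, $z$ and $\Lambda$ refer to $\mathcal A$. For each rounded $\tau$, place $\gamma$ on $\mathcal A+\tau$ and fill the rest of the large square with independent Gaussians. Let $\hat g_\tau$ be the resulting function $\hat g(\cdot+\tau)$ on $\mathcal A$.

Apply (18) to the partition of the large square into $\mathcal A+\tau$ and squares of side $n/K^3$. With (7) and (21), it gives $EJ(z;\Lambda\hat g_\tau)\le C_Kn^2\Lambda$. Define
$$h=n^{-1}\big(E_\tau E[\hat g_\tau\,|\,\gamma]-b\big).$$
By convexity, (22) and (23),
$$EJ(z;n\Lambda h)\le C_Kn^2\Lambda,\qquad n^{-2}E\sum_i|h_i-P\cdot i/n|\le CK^{-1/s}.$$
Rotating the construction by a right angle gives the same statement with $P^\perp$ in place of $P$. Since $|P|\ge c$, bounded linear combinations give functions $h^1,h^2$ that satisfy these bounds for the two coordinate vectors.

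Extend $f_0$ to $\mathbb R^2$ by composing it with the projection onto $[0,1]^2$, and put $g=f_0(h^1,h^2)$. Then $|\nabla g|\le C_{f_0}(|\nabla h^1|+|\nabla h^2|)$, which gives the energy bound. Taking $K$ large in terms of $f_0$ and $\delta$ gives the approximation. □

### From Gaussian Noise to Random Signs

We use the dyadic coupling of Komlós, Major and Tusnády [13] and the following case of [9, Theorem 3.2]. Arrange $m\ge4$ given signs with sum $\Sigma$ in uniformly random order, where $m$ is even. Let $Z$ be the sum of the first half minus $\Sigma/2$. Then $Z$ can be coupled with $Z'\sim N(0,m/4)$ so that
$$Ee^{\theta|Z-Z'|}\le e^{1+C\theta^2\Sigma^2/m}\qquad(0\le\theta\le\theta_0),\tag{24}$$
where $C$ and $\theta_0>0$ are absolute constants.

**Lemma 6.** *The fields $\xi$ and $\gamma$ can be coupled so that $EJ\big(z(\xi);z(\gamma)-z(\xi)\big)\le Cn^2\Lambda$.*

*Proof.* Bisect $\mathcal A$ repeatedly, in alternating directions. For a resulting rectangle $D$ with $m\ge2$ pixels and halves $D',D''$, let $h_D=(1_{D'}-1_{D''})/\sqrt m$. These functions form an orthonormal basis of the functions of mean zero.

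Given $\sum_D\xi_i$, the coefficient $\xi_D=\langle h_D,\xi\rangle$ has a symmetric law. Let $\gamma_D$ be its conditional quantile transform to $N(0,1)$, randomized at atoms by an independent uniform variable $U_D$. Conditioning level by level shows that the $\gamma_D$ are independent standard Gaussians. Together with an independent constant mode, they define $\gamma$.

The quantile coupling minimizes convex functions of the difference. Hence (24) shows that $d_D=\sqrt m\,(\xi_D-\gamma_D)$ satisfies $[d_D]_k\le C_k$; for $m=2$ this is trivial. By Lemma 1, it suffices to bound
$$\sum_Dm^{-1/2}\big|E\,d_D\langle h_D,z(\eta)\rangle\big|\qquad\text{for }\eta=\xi\text{ and }\eta=\gamma.$$

Exchange the two halves of $D$ by translation, together with their auxiliary variables, and replace $U_D$ by $1-U_D$. This preserves the joint law, exchanges the halves in both $\xi$ and $\gamma$, and reverses the sign of $d_D$. Denote the new field by $\eta^D$ and put $g=z(\eta)-z(\eta^D)$. Then
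$$2E\,d_D\langle h_D,z(\eta)\rangle=E\,d_D\langle h_D,g\rangle.$$

By (12) on $D$, we have $\eta^D-\eta=\nabla^*\rho$ with $\rho$ supported in $D$ and $[\rho(e)]_s\le C\sqrt{\log m}$. Summing along lines gives $d_Dh_D=\nabla^*\rho'$ with $\rho'$ supported in $D$ and $|\rho'|\le C|d_D|$. By (8) and (10),
$$|d_D\langle h_D,g\rangle|\le C\sum_{e\subset D}\big(|\sigma|^{s-2}(\rho^2+\rho'^2)+|\rho|^s+|\rho'|^s\big).$$
The rectangles of size $m$ are disjoint. By Hölder's inequality and (14), their total contribution is at most $Cn^2\Lambda\,m^{-1/2}(\log m)^{s/2}$. This is summable over $m=2,4,8,\dots$. □

## 5 Consistency of the Method

### Sufficiency in Theorem 1

Assume $\beta/\beta^*\to\infty$ and (4). In particular, $q/q^*\to\infty$. Couple $\xi$ and $\gamma$ as in Lemma 6, independently of $\mathcal P$. Put
$$M=(\beta/\beta^*)^{s-1}\to\infty,\qquad A=\beta^{s-1}=Mn\Lambda,\qquad z_*=z(\epsilon\xi)=z(\xi)/A.$$
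Quotients by $A$ are zero when $\beta=\infty$. For every $v$,
$$H(v)=H(z_*)+\mathcal B(z_*;v-z_*)-\epsilon\bar v\sum_i\xi_i.\tag{25}$$
For admissible $v$, the last term is at most $\epsilon|\sum_i\xi_i|$ in modulus. This bound has expectation at most $\epsilon n=o(qn^2)$.

*Step 1: the minimizer has small excess energy.* We claim that
$$J(z_*;u-z_*)/(qn^2)\to0\quad\text{in probability}.\tag{26}$$
Given $\delta>0$, choose a Lipschitz $f_0$ with $|f_0|\le1-\delta$ and $\int|f-f_0|\le2\delta$.

If $(\beta/\beta^*)^{s-2}q^*\le n^{-r}$, take $g$ from Theorem 4. Since $(n\Lambda)^{-r}\Lambda=q^*$,
$$EJ(z(\gamma)/A;g)\le C_{f_0,\delta}\,A^{-r}M^2n^2\Lambda=C_{f_0,\delta}\,(\beta/\beta^*)^{s-2}q^*n^2.$$
Otherwise take $g=f_0(\cdot/n)$. Then $J(z(\gamma)/A;g)\le\|\nabla g\|_r^r\le C_{f_0}n^{2-r}$. In both cases the bound is $o(qn^2)$, by (4).

Let $v=z(\gamma)/A+g$. By (7) and Lemma 6, $EJ(z_*;v-z_*)=o(qn^2)$. By Theorem 3, the event $G=\{\|z(\gamma)\|_\infty\le\delta A\}$ has probability tending to one. On $G$ we have $|v|\le1$, and $E1_G\|v-x\|_r^r\le C\delta n^2$ for large $n$.

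Reset $v$ to $x$ on $\mathcal P$. On $G$ the result $\tilde v$ is admissible, and
$$J(z_*;\tilde v-z_*)\le CJ(z_*;v-z_*)+C\sum_{i\in\mathcal P}|v_i-x_i|^r.$$
Since $v$ and $G$ are independent of $\mathcal P$, the last sum has expectation at most $C\delta qn^2$ on $G$. Using $H(u)\le H(\tilde v)$ in (25), we obtain
$$E1_GJ(z_*;u-z_*)\le(C\delta+o(1))qn^2.$$
As $\delta$ is arbitrary, (26) follows.

*Step 2: small excess energy forces recovery.* Fix $N\ge1$. Divide $\mathcal A$ into blocks $B$ of side $m$, the least power of two with $qm^2\ge N$. Since $q/q^*\to\infty$ and $r<2$, we have $m\sqrt T/n\to0$.

Choose $i_B$ uniformly in $B\cap\mathcal P$, or uniformly in $B$ if this set is empty. Choose $i_B'$ uniformly in $B$, independently. Both pixels are uniform in $B$ and independent of $\xi$.

Joining $i_B$ and $i_B'$ to a uniform pixel of $B$ by nearly straight lattice paths gives, for every function $g$,
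$$|g_{i_B}-g_{i_B'}|\le\sum_{e\subset B}\vartheta(e)|\nabla g(e)|,\qquad\vartheta(e)=\frac C{1+\operatorname{dist}(e,i_B)}+\frac C{1+\operatorname{dist}(e,i_B')}.\tag{27}$$
Here $\sum_{e\subset B}\vartheta^s\le C$, $E\vartheta(e)\le C/m$ and $E\vartheta(e)^2\le CT/m^2$. Take $g=u-z_*$. By (8), for every $\lambda>0$,
$$|g_{i_B}-g_{i_B'}|\le\lambda^{-1}J_B(z_*;g)+C\lambda\sum_{e\subset B}\vartheta^2|\nabla z_*|^{2-r}+C\lambda^{s-1}.$$

Average over the $n^2/m^2$ blocks. The first term tends to zero in probability by (26). By (14),
$$n^{-2}E\|\nabla z_*\|_r^r\le C(\sqrt T/n)^r,$$
so the second term has expectation $O(T(\sqrt T/n)^{2-r})=o(1)$. By (27), the average of $|z_*(i_B)-z_*(i_B')|$ has expectation $O(m\sqrt T/n)$. The average of $|x_{i_B}-x_{i_B'}|$ tends to zero by Riemann integrability.

Finally, $u_{i_B}=x_{i_B}$ except with probability at most $e^{-N}$, and $|u-x|\le2$. Since $i_B'$ is independent of $u$, we conclude that
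$$\limsup n^{-2}E\|u-x\|_1\le C\lambda^{s-1}+2e^{-N}.$$
Letting $\lambda\to0$ and $N\to\infty$ proves sufficiency in (ii). For (i), take $\beta=\beta^*(q/q^*)^{1/(2s-4)}$.

### Necessity in Theorem 1

Let $\beta$ be any consistent sequence. The conclusions are trivial along those $n$ for which $q>1/2$, so assume $q\le1/2$.

*Step 1: the noise cannot be too strong.* This is a fluctuation argument of the type used by Aizenman and Wehr [1]. Let $u^\pm$ be the restorations of the constant scenes $\pm\frac12$. Let $\Psi^\pm$ be the corresponding minimal values of $\sum\varphi(\nabla v)-\epsilon\sum_{\mathcal N}\xi_iv_i$. Resetting the clean pixels shows that $|\Psi^+-\Psi^-|\le C|\mathcal P|$.

For $i\in\mathcal N$, changing $\xi_i$ from $-1$ to $1$ decreases $\Psi^\pm$ by $2\epsilon$ times a number lying between the old and the new value of $u_i^\pm$. Therefore
$$\big|E\xi_i\Psi^\pm\pm\epsilon p/2\big|\le2\epsilon E\big|u_i^\pm\mp\tfrac12\big|.$$
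Summing over $i$ and using consistency,
$$\epsilon n^2(p-o(1))\le E\Big[(\Psi^--\Psi^+)\sum_i\xi_i\Big]\le Cqn^3.$$
Thus, for large $n$,
$$\epsilon\le Cqn,\qquad\text{that is,}\qquad\beta^*/\beta\le Cq/q^*.\tag{28}$$

*Step 2: weak noise cannot soften the surface enough.* For any scene, comparison with the admissible function $x1_{\mathcal P}$ gives
$$\sum\varphi(\nabla u)\le C|\mathcal P|+\epsilon\langle\rho[\xi],\nabla(u1_{\mathcal N})\rangle+\epsilon\Big|\sum_i\xi_i\Big|.$$
Also $\|\nabla(u1_{\mathcal N})\|_r^r\le\|\nabla u\|_r^r+C|\mathcal P|$. By Young's inequality, (12) and (28), $E\|\nabla u\|_r^r\le Cn^2(q+\epsilon^sT^{s/2})$. Hence
$$E\Omega(u)\le Cn^2\big(q^{(2-r)/r}+\epsilon^{s-2}\Lambda\big).\tag{29}$$

Let $u$ and $u'$ restore the scenes $0$ and $f_k(t_1,t_2)=\frac12\sin(2\pi kt_1)$, with the same $\mathcal P$ and $\xi$. Put $h=u'-u$. The competitors $u+h1_{\mathcal N}$ and $u'-h1_{\mathcal N}$ are admissible for the respective problems. Adding the two optimality conditions gives
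$$\langle\varphi'(\nabla u')-\varphi'(\nabla u),\nabla(h1_{\mathcal N})\rangle\le0.$$
All differences are bounded, so (6) yields $J(u;h)\le C|\mathcal P|$.

On the other hand, compare $h$ with its horizontal translate by $\lfloor n/(2k)\rfloor$. Consistency gives $E\|\nabla h\|_1\ge ckn$ for large $n$. By (9) and (29),
$$ck^2\le qn^2\big(q^{(2-r)/r}+\epsilon^{s-2}\Lambda\big)=(qn^r)^{2/r}+\frac q{q^*}\Big(\frac{\beta^*}\beta\Big)^{s-2}.$$
Since $k$ is arbitrary, the right side tends to infinity, which is (4). By (28) and $qn^r\le q/q^*$, this also forces $q/q^*\to\infty$. Parts (i) and (ii) are proved.

For (iii), comparison with $x1_{\mathcal P}$ gives $E\|\nabla u\|_r^r\le Cqn^2$. Then (9) gives $n^{-2}E\|u-\bar u\|_1\le Cnq^{1/r}\to0$. □

### Smooth Potentials

*Proof of Theorem 2.* On $[-2,2]$ we have $\varphi''\asymp1$. Suppose that $\beta$ is consistent and that $qn^2/T$ is bounded along a subsequence. Take $u,u',h$ as in the preceding step, and put
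$$\chi_i=\max_{i'\in\mathcal P}\big(1-2T^{-1}\log(1+|i-i'|)\big)_+,\qquad g=(h-\chi)_+,$$
with $\chi=0$ if $\mathcal P=\emptyset$. Then $\|\nabla\chi\|_2^2\le C|\mathcal P|/T$ and $\|\chi\|_1\le Cn|\mathcal P|$.

The competitors $u+g$ and $u'-g$ are admissible, so $\sum_ea_e\nabla h\,\nabla g\le0$ with $a_e\asymp1$. Since $\nabla(h-\chi)\,\nabla g\ge|\nabla g|^2$, we get $\|\nabla g\|_2\le C\|\nabla\chi\|_2$. Thus $E\|\nabla g\|_1=O(n)$ along the subsequence, uniformly in $k$. But $g$ converges in mean to $(f_k)_+$, so $E\|\nabla g\|_1\ge ckn$ for large $n$. This is a contradiction for large $k$.

Conversely, let $qn^2/T\to\infty$ and $\beta=\infty$. For Lipschitz $f$ with $|f|\le1$, comparison with $x$ gives $\|\nabla(u-x)\|_2^2\le C_f$. Apply (27) to $g=u-x$, with blocks chosen as before. The average of $|g_{i_B}-g_{i_B'}|^2$ is at most $C_fTm^2/n^2\to0$. Letting $N\to\infty$ shows that $f$ is recovered.

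A general scene lies between two such Lipschitz functions that are arbitrarily close in $L^1$. The restoration is monotone in the clean values by the comparison principle, so the scene is recovered as well. □

## 6 Conclusion

For $|t|^r$ with $1<r<2$, a term that fits only noise lowers the number of clean pixels required for consistency by exactly the order $(\log n)^{1-r/2}$. For the smooth potentials of [5], it cannot lower this number.

The results are asymptotic and concern noise ratios tending to one. We have run no simulations and claim no visible gain at the sizes and noise ratios tested in [5]. The thresholds are those of the functional (1), rather than of all restoration methods. The proofs use exact detection, equal probabilities for salt and pepper, and side lengths that are powers of two.

For $\beta=O(\beta^*)$ we have shown that the threshold $q^*$ cannot be improved, but we have not characterized the consistent pairs $(q,\beta)$. That range, and the total variation endpoint $r=1$, are not settled here.
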